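\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rel}{\rho_{\mathrm{el}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Prob}{Problem}
\newtheorem{Assume}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{The Value of a Shared Seed in User Activity Detection via Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Activity detection schemes that are reliable for every fixed set of active users commonly rely on randomness shared by the users and the receiver. We determine what this resource is worth when the receiver observes noiseless disjunctions and gives no feedback. Suppose that at most $k=\lceil N^\theta\rceil$ of $N$ users are active, $0<\theta<1$, that the shared seed has $s$ bits, and that users may toss private coins. Let the permitted error probability $\eps$ be at least inverse polynomial in $N$ and bounded away from one. We prove that the least number of disjunctions is asymptotic to
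\[
\max\Big\{k\log_2\frac Nk+k\rho,\ \frac{k\log(k/\eps)}{(\log 2)^2}\Big\},
\qquad
\rho=\min\Big\{\frac12\Big(\log_2\frac k\eps-s\Big)^+,\ \log_2k\Big\}.
\]
Thus, to first order, there is a range in which each seed bit saves $k/2$ disjunctions. We also show that schemes with $O(k\log N)$ disjunctions need $\rho$ private bits per user, up to $O(\log\log N)$, and that this many suffice. For receivers that work by elimination, the same statement about private bits holds with the factor $\frac12$ removed. The lower bound on the number of disjunctions holds for all encoders and decoders in this model. The matching scheme uses a random codebook and exhaustive decoding.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
A receiver in a massive machine-type network has to find out which few of its many devices are active. Frey, Bjelakovi\'c and Sta\'nczak~\cite{FBS} reduce this task to the computation of logical disjunctions over the channel. They show that about $ek\log(N/\eps)$ disjunctions identify $k$ active nodes among $N$ with error probability $\eps$. Their guarantee holds for every fixed active set. This matters because devices that react to the same event do not form a uniformly random set.

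The guarantee rests on common randomness, and on the basis of simulations the authors suggest replacing it with a broadcast seed. Every node must receive this seed, and the active set must not depend on it. It is therefore natural to ask how long the seed has to be and what is lost if it is shorter or absent. The nodes can still toss their own coins, but the receiver does not see the outcomes.

We answer this question for noiseless, non-adaptive disjunctions with $k=\lceil N^\theta\rceil$. For every seed length, and for error probabilities from constant down to inverse polynomial, we find the optimal number of disjunctions including its leading constant. In this regime, the result shows exactly how far \cite[Corollary~1]{FBS} can be improved, both in its bound and in its assumption of common randomness.

\subsection{Related Work}
With unlimited common randomness the nodes can be permuted at random, and the problem becomes probabilistic group testing. Constants better than that of~\cite{FBS} were obtained in~\cite{ZH,JAS}, among others. For constant $\eps$, Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick~\cite{CGHL1,CGHL2} established the sharp threshold $\max\{k\log_2(N/k),\,k\log k/(\log2)^2\}$. With no randomness at all, $\Omega(\min\{k^2,N\})$ tests are needed~\cite{DR}. The sampling argument of Ahlswede~\cite{Ahl} and Newman~\cite{New} shortens any seed to $\log_2(k/\eps)+O(\log\log N)$ bits at the price of doubling the error. We know of no published sharp threshold for shorter seeds. The converse of~\cite{CGHL2} cannot detect their cost, because it uses a uniformly random active set, against which randomization is useless.

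For multiple access channels with a fixed number of senders, maximal and average error lead to different capacity regions~\cite{Due}, but private randomization closes the gap~\cite{Cai}. In our setting it does not always do so. The square root behind our factor $\frac12$ recalls the private-coin bounds for simultaneous messages in~\cite{NS,BK,FOZ}, and a tradeoff involving the number of public coins is known in distributed testing~\cite{ACHST}. In those models the referee sees each message separately.

Our achievability proof follows~\cite{CGHL1} in treating distant competitors of the true solution by a first moment and nearby ones by expansion. Extractors and expanders have long been used to build test designs~\cite{Che}. The additional work here is to make one codebook serve all active sets with very little randomness. Our converse uses the notion of a node disguised by other nodes~\cite{Ald,CGHL2} and the removal of very large tests as in~\cite{CGHL2}. Its new ingredients are an active set tailored to the scheme and a monotone quantity that links this set to a counting bound.

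\subsection{Outline}
Section~\ref{sec:prob} defines the model and Section~\ref{sec:scheme} describes the scheme. Section~\ref{sec:analysis} states the results and proves the upper bounds. The lower bounds are proved in Section~\ref{sec:lower}.

\subsection{Notation}
Logarithms without a subscript are natural. We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and
\[
\lambda=\log N .
\]
Inequalities are asserted for sufficiently large $N$. The Chernoff bounds for a sum $Z$ of independent $[0,a]$-valued variables with $\EE Z\le\nu$ are $\PP(Z\ge(1+x)\nu)\le e^{-x^2\nu/(3a)}$ for $0<x\le1$ and $\PP(Z\ge z)\le2^{-z/a}$ for $z\ge6\nu$. We also use the standard lower-tail and hypergeometric versions.

\section{Problem Statement and Objectives}
\label{sec:prob}
There are $N$ nodes, of which at most $k$ are active. Each active node sends \emph{true} in a subset of $\ell$ slots, called its \emph{word}. Inactive nodes are silent, and there is no feedback. The receiver learns the disjunction in every slot, that is, the union of the words. Using a disjunction code as in~\cite{FBS} in place of exact disjunctions changes the error probability by at most the block error of that code.

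\begin{definition}
\label{def:scheme}
An \emph{$(\ell,s,\eps)$-scheme} consists of a random seed $\omega$ with $D=2^s$ possible values, distributions $\mu_i^\omega$ on the subsets of $[\ell]$ for $i\in[N]$, and a decoder $\psi$. Given $\omega$, the words $X_i\sim\mu_i^\omega$ are independent. With $Y(S)=\bigcup_{i\in S}X_i$, we require
\[
\PP\big(\psi(\omega,Y(S))\ne S\big)\le\eps
\quad\text{for every }S\subseteq[N]\text{ with }|S|\le k .
\]
The scheme \emph{uses $r$ private bits} if all probabilities $\mu_i^\omega(x)$ are multiples of $2^{-r}$. It is an \emph{elimination scheme} if
\[
\psi(\omega,y)=\{i:\mu_i^\omega(x)>0\text{ for some }x\subseteq y\}.
\]
\end{definition}

An elimination scheme discards a node only when the silent slots rule it out. The scheme of~\cite{FBS} is of this kind, with $r=0$ and an unlimited seed. There, exactly $k$ nodes are active; Remark~\ref{rem:exact} treats that variant.

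\begin{Prob}
Determine the least $\ell=\ell^*(s,\eps)$ for which an $(\ell,s,\eps)$-scheme exists, and the number of private bits needed by schemes with $\ell=O(k\log N)$.
\end{Prob}

The following assumption is in force throughout.

\begin{Assume}
\label{as}
The constants $\theta\in(0,1)$, $\beta>0$ and $\eps_0\in(0,1)$ are fixed, $N\to\infty$ and $k=\lceil N^\theta\rceil$. The integer $s\ge0$ and the error probability $\eps\in[N^{-\beta},\eps_0]$ may depend on $N$ arbitrarily.
\end{Assume}

The answers are expressed through the quantities
\[
\sigma=\Big(\log_2\frac k\eps-s\Big)^+,\qquad
\rho=\min\Big\{\frac\sigma2,\log_2k\Big\},\qquad
\rel=\min\{\sigma,\log_2k\}.
\]

\section{Scheme}
\label{sec:scheme}
Fix $\eta\in(0,1)$. We discard seed bits beyond the first $\lceil\log_2(k/\eps)\rceil$, which does not change $\sigma$. Then
\begin{equation}
\label{eq:D}
D\le N^{1+\beta},\qquad D2^\sigma\ge k/\eps .
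\end{equation}
The scheme has two variants. In the \emph{general variant}, $M$ is the least power of two with $M\ge\lambda^72^\rho$, and
\[
d=\Big\lceil(1+\eta)\max\Big\{\log\frac{NM}k,\ \log_2\frac k\eps\Big\}\Big\rceil .
\]
In the \emph{elimination variant}, $M$ is the least power of two with $M\ge\lambda^72^{\rel}$, and $d=\lceil(1+\eta)\log_2(NM/\eps)\rceil$. In both variants $\lambda^7\le M\le N$ and $\theta\lambda\le d=O(\lambda)$.

\begin{enumerate}
\item The $\ell=dw$ slots are divided into $d$ blocks of size $w=\lceil k/\log2\rceil$.
\item A \emph{label} is a pair $v\in[N]\times[M]$. For every seed value and label, the codebook contains a word $c_\omega(v)$ with one slot in each block. All these slots are drawn independently and uniformly. The codebook is then fixed, and the active set may depend on it.
\item The seed is uniform. An active node $i$ draws $m_i\in[M]$ uniformly and privately, and sends $c_\omega(i,m_i)$.
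\item In the general variant, the receiver finds a smallest set of labels whose words have union $Y(S)$ and outputs the corresponding nodes. In the elimination variant, it applies the rule in Definition~\ref{def:scheme}.
\end{enumerate}

\begin{remark}
The following heuristic explains the choice of $M$. About $M$ suitably selected active nodes keep a given slot busy, whatever their coins show. Ignoring logarithms, a bad active set can therefore mask $k/M$ words, and none once $M\gg k$. A general receiver is harmed if a masked word is sent, which has probability about $k/(DM^2)$. An elimination receiver is harmed as soon as the current seed has a masked word, which has probability about $k/(DM)$. Setting these equal to $\eps$ gives $M=2^\rho$ and $M=2^{\rel}$.
\end{remark}

\section{Analysis}
\label{sec:analysis}

\begin{theorem}
\label{thm:slots}
Under Assumption~\ref{as},
\begin{equation}
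\label{eq:main}
\ell^*(s,\eps)=(1+o(1))\max\Big\{k\log_2\frac Nk+k\rho,\ \frac{k\log(k/\eps)}{(\log2)^2}\Big\}.
\end{equation}
\end{theorem}

\begin{theorem}
\label{thm:bits}
Under Assumption~\ref{as}, the value~\eqref{eq:main} is attained with $\rho+O(\log\lambda)$ private bits. Every $(\ell,s,\eps)$-scheme with $\ell\le k\lambda^2$ that uses $r$ private bits has $r\ge\rho-O(\log\lambda)$.
\end{theorem}

\begin{theorem}
\label{thm:elim}
Under Assumption~\ref{as}, there is an elimination $(\ell,s,\eps)$-scheme with $\rel+O(\log\lambda)$ private bits and
\[
\ell\le(1+o(1))\frac{k\log(2^{\rel}N/\eps)}{(\log2)^2}.
\]
Every elimination $(\ell,s,\eps)$-scheme with $\ell\le k\lambda^2$ that uses $r$ private bits has $r\ge\rel-O(\log\lambda)$.
\end{theorem}

We do not claim that the number of slots in Theorem~\ref{thm:elim} is optimal. Setting $s=0$ in Theorem~\ref{thm:slots} and $r=0$ in Theorem~\ref{thm:bits} gives the two extreme cases.

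\begin{cor}
Under Assumption~\ref{as}, the following hold.
\begin{itemize}
\item[a)] For constant $\eps$,
\[
\ell^*(0,\eps)=(1+o(1))\max\Big\{k\log_2\frac N{\sqrt k},\ \frac{k\log k}{(\log2)^2}\Big\}.
\]
\item[b)] A scheme with $\ell\le k\lambda^2$ whose words are determined by the seed has $s\ge\log_2(k/\eps)-O(\log\log N)$.
\end{itemize}
\end{cor}

By a), at constant error common randomness lowers the leading term exactly when $\theta<2\log2/(2+\log2)\approx0.515$. The largest ratio between the thresholds without and with it is $1+\frac12\log2\approx1.35$. Part b) applies to every pseudo-random implementation of the kind proposed in~\cite{FBS}, and shows that the seed length given by sampling~\cite{Ahl,New} is optimal up to $O(\log\log N)$ bits. Even for $s=0$, the value~\eqref{eq:main} is below $2.09\,k\log(N/\eps)$, and hence below the bound obtained in~\cite{FBS} with unlimited common randomness.

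To prove the upper bounds, we first show that each transmitted word is likely to have many slots to itself. We then exclude explanations of the output that differ from the truth in many labels.

For $\delta\in(0,1/3)$ put $q=1-\exp(-(\log2+\delta)/(1-\delta))$. Since $q\to1/2$ as $\delta\to0$, we can fix $\delta$ such that
\begin{equation}
\label{eq:delta}
\Big(\frac e{3\delta}\Big)^{3\delta}q^{1-3\delta}<2^{-1/(1+\eta/2)}.
\end{equation}
Given a set $S$ of $k$ nodes and a seed value $\omega$, consider the $kM$ words $c_\omega(v)$ with $v\in S\times[M]$. A slot is \emph{overloaded} if more than $(\log2+\delta)M$ of them contain it. A pair of distinct slots is \emph{overloaded} if more than $M/d^2$ of them contain both. A slot is \emph{bad} if it is overloaded or belongs to an overloaded pair. Let $B_\omega(S)$ be the set of bad slots.

\begin{lemma}
\label{lem:code}
There are constants $b$ and $\gamma\in(0,1/2)$ such that, with probability $1-o(1)$, the codebook satisfies a)--c) for every seed value, and also d).
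\begin{itemize}
\item[a)] Words with different labels share at most $b$ slots.
\item[b)] For $1\le j\le2\gamma k$, the words of any $j$ labels cover more than $(1-\delta/2)jd$ slots.
\item[c)] No slot lies in more than $\delta M$ words of the same node.
\item[d)] For every set $S$ of $k$ nodes, $\sum_\omega|B_\omega(S)|\le3k\lambda^6/M$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Two words share at least $b$ slots with probability at most $(d/w)^b=N^{-\theta b+o(1)}$. There are at most $DN^4$ pairs to consider, so a large constant $b$ suffices.

b) Reveal the $jd$ slots one at a time. Each repeats an earlier one with conditional probability at most $j/w\le2\gamma$. Hence at least $\delta jd/2$ repetitions occur with probability at most $2^{jd}(2\gamma)^{\delta jd/2}$. For small $\gamma$ this is at most $N^{-(4+\beta)j}$, because $d\ge\theta\lambda$. Now sum over $j$ and the at most $DN^{2j}$ choices of seed value and labels.

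c) For a given seed value, node and slot, the failure probability is at most $2^Mw^{-\delta M}$, which decays faster than every power of $N$.

d) Let $u=\lceil k\lambda^6/M\rceil$. Fix $S$ and $u$ distinct combinations of a seed value and a slot. The total number of incidences between these slots and the corresponding words of $S$ is a sum of independent $[0,d]$-valued variables, one for each word. Its mean is $ukM/w\le uM\log2$. So all $u$ slots are overloaded with probability $e^{-\Omega(uM/d)}$.

For $u$ distinct combinations of a seed value and a pair of slots, the summands lie in $[0,d^2]$ and the mean is at most $ukM/w^2=o(uM/d^2)$. So all $u$ pairs are overloaded with probability at most $2^{-uM/d^4}$.

Both bounds are $e^{-\Omega((k+u)\lambda^2)}$, since $uM\ge\max\{k\lambda^6,u\lambda^7\}$. The number of choices is at most $N^k(D\ell^2)^u=e^{O((k+u)\lambda)}$. Hence, with probability $1-o(1)$, every $S$ has at most $u-1$ overloaded slots and at most $u-1$ overloaded pairs over all seed values. These give at most $3(u-1)\le3k\lambda^6/M$ bad slots.
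\end{proof}

Given $S$ and $\omega$, call a label \emph{masked} if its word contains at least $\delta d$ bad slots.

\begin{lemma}
\label{lem:own}
Fix a codebook as in Lemma~\ref{lem:code}, a set $S$ of $k$ nodes and a seed value $\omega$. At most $|B_\omega(S)|$ labels are masked. If $(i,m)\in[N]\times[M]$ is not masked and $x=c_\omega(i,m)$, then
\[
\PP\big(|x\setminus Y(S\setminus\{i\})|<\delta d\big)\le2^{-d/(1+\eta/2)}.
\]
\end{lemma}

\begin{proof}
Write $B=B_\omega(S)$ and note that $|B|\le3k/\lambda$. If $j=|B|+1$ labels were masked, their words would cover at most $|B|+(1-\delta)jd\le(1-\delta/2)jd$ slots. This contradicts Lemma~\ref{lem:code}b).

Let $G=x\setminus B$. A node $j\in S\setminus\{i\}$ makes a \emph{multiple hit} if $|X_j\cap G|\ge2$. No pair in $G$ is overloaded, so the probabilities of these independent events sum to at most $\binom d2/d^2<1$. With $z=\lceil\delta d/b\rceil$, there are at least $z$ multiple hits with probability at most $1/z!=e^{-\Omega(d\log d)}$. If there are fewer, they cover fewer than $\delta d$ slots of $x$, by Lemma~\ref{lem:code}a).

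Call $t\in G$ \emph{singly hit} if $X_j\cap G=\{t\}$ for some $j\in S\setminus\{i\}$. The numbers $p_{jt}=\PP(t\in X_j)$ are at most $\delta$, and their sum over $j\in S$ is at most $\log2+\delta$. So $t$ is singly hit with probability at most $1-\prod_{j\in S}(1-p_{jt})\le q$.

Regard node $j$ as a ball that falls into bin $t$ if $X_j\cap G=\{t\}$, and into a spare bin otherwise. The occupancy numbers of independent, not necessarily identically distributed balls are negatively associated~\cite{DuR}. Therefore all slots of a given set $H\subseteq G$ are singly hit with probability at most $q^{|H|}$.

If the event in the lemma occurs with fewer than $z$ multiple hits, then more than $(1-3\delta)d$ slots of $x$ are singly hit. The word $x$ has at most $(e/(3\delta))^{3\delta d}$ subsets of such a size. The claim follows from~\eqref{eq:delta}.
\end{proof}

The next two lemmas concern the general variant. For a fixed seed value, let $c(A)$ be the union of the words of a label set $A$. A set $A$ of $k$ labels is \emph{ambiguous} if $c(A')=c(A)$ for some $A'$ with $|A'|\le k$ and $|A\setminus A'|>\gamma k$.

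\begin{lemma}
\label{lem:events}
There is a constant $\kappa>0$ with the following property. For every seed value and every set $A$ of $k$ labels, there are events $\F(A,A')$ concerning the random codebook and numbers $\pi(A,A')$, indexed by the label sets $A'$ with $|A'|\le k$, such that:
\begin{itemize}
\item[a)] if $A$ is ambiguous, then some $\F(A,A')$ occurs;
\item[b)] $\F(A,A')$ depends only on the words of $A\cup A'$, and its probability given any values of the words of $A'$ is at most $\pi(A,A')$;
\item[c)] $\sum_{A'}\pi(A,A')\le e^{-\kappa k\lambda}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Q_j(y\mid z)$ be the probability that the union of a slot set $z$ and $j$ fresh random words equals $y$. Call $A$ \emph{typical} if
\begin{equation}
\label{eq:typ}
Q_j\big(c(A)\mid c(A^0)\big)\le e^{-jd/(1+\eta/2)}
\end{equation}
for all $A^0\subseteq A$ with $j=|A\setminus A^0|>\gamma k$. We first show that $A$ is atypical with probability $e^{-\Omega(k\lambda)}$.

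Let $\zeta>0$ be a small constant. In one block, the number of slots left uncovered by $a\le k$ random words has mean $w(1-1/w)^a=w2^{-a/k}+O(1)$. By the bounded differences inequality, it differs from $w2^{-a/k}$ by more than $\zeta w$ with probability at most $e^{-\zeta^2k}$. The blocks are independent. So, except with probability $2^k2^de^{-\zeta^3kd}=e^{-\Omega(k\lambda)}$, every subset of $A$ deviates in this way in at most $\zeta d$ blocks.

Assume this, take $A^0$ as in~\eqref{eq:typ}, and put $\alpha=j/k$. Let $n_0$ and $n_1$ be the numbers of slots in a block left uncovered by $A^0$ and by $A$. In at least $(1-2\zeta)d$ blocks,
\[
|n_0/w-2^{\alpha-1}|\le\zeta,\qquad|n_1/w-1/2|\le\zeta .
\]
The probability $Q_j$ is a product over blocks. By symmetry among the $n_0$ slots, each factor is at most $1/\binom{n_0}{n_1}$. Moreover,
\[
\log\binom{n_0}{n_1}\ge w\,\Gamma\Big(\frac{n_0}w,\frac{n_1}w\Big)-\log(w+1),
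\qquad
\Gamma(x,y)=x\log x-y\log y-(x-y)\log(x-y).
\]
For $z=2^\alpha-1\in(0,1]$ we have $-z\log z\ge z(1-z)\ge(1-z)\log(1+z)$. Hence
\[
\Gamma(2^{\alpha-1},1/2)=\tfrac12\big((1+z)\log(1+z)-z\log z\big)\ge\log(1+z)=\alpha\log2\ge j/w .
\]
The function $\Gamma$ is uniformly continuous on $0\le y\le x\le1$, and $\alpha>\gamma$. So~\eqref{eq:typ} follows if $\zeta$ is small enough in terms of $\gamma$ and $\eta$.

Let $\F(A,\emptyset)$ be the event that $A$ is atypical, and let $\pi(A,\emptyset)$ be its probability. For nonempty $A'$ with $j=|A\setminus A'|>\gamma k$, put $\pi(A,A')=e^{-jd/(1+\eta/2)}$ and
\[
\F(A,A')=\big\{c(A)=c(A'),\ Q_j\big(c(A')\mid c(A\cap A')\big)\le\pi(A,A')\big\}.
\]
For all other $A'$ take the empty event and $\pi=0$. Then a) and b) hold. For a given $j>\gamma k$ we have $|A'\setminus A|\le j$, so the number of sets $A'$ is at most
\[
2^k(eNM/j)^j\le e^{O(k)}(NM/k)^j\le e^{O(k)}e^{jd/(1+\eta)}.
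\]
Multiplying by $\pi(A,A')$ and summing over $j>\gamma k$ gives c).
\end{proof}

The constant $\kappa$ may be too small for a union bound over all active sets. The next lemma uses the private coins to amplify it. A \emph{selection} from $S$ is a label set $\{(i,m_i):i\in S\}$.

\begin{lemma}
\label{lem:far}
With probability $1-o(1)$ over the codebook, for every seed value and every set $S$ of $k$ nodes, the fraction of ambiguous selections from $S$ is less than $\xi=N^{-\beta-1}$.
\end{lemma}

\begin{proof}
Fix the seed value and $S$, and let $R=\lceil2/\kappa\rceil$. Call pairs $(A_a,A'_a)$, $a\in[R]$, \emph{separated} if $|A_a\cap(A_{a'}\cup A'_{a'})|\le k/\lambda^2$ whenever $a\ne a'$.

Consider fixed separated pairs. Let $F_a$ consist of the labels in $A_a\setminus A'_a$ that lie in no $A_{a'}\cup A'_{a'}$ with $a'\ne a$. Condition on all words outside $\bigcup_aF_a$. The event $\F(A_a,A'_a)$ then depends only on the words of $F_a$, so these $R$ events are conditionally independent. For the $a$-th event we have fixed the words of $A'_a$ and at most $Rk/\lambda^2$ further relevant words. Each word is uniform on $w^d$ values, so fixing the further words raises the probability by a factor of at most $w^{dRk/\lambda^2}=e^{O(k)}$. Therefore
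\begin{equation}
\label{eq:joint}
\PP\Big(\bigcap_a\F(A_a,A'_a)\Big)\le e^{O(k)}\prod_a\pi(A_a,A'_a).
\end{equation}

Now draw $R$ uniform selections $A_1,\dots,A_R$ from $S$, independently of each other and of the codebook. Let $\mathcal E$ be the event that there are sets $A'_a$ for which the pairs are separated and all $\F(A_a,A'_a)$ occur. By~\eqref{eq:joint} and Lemma~\ref{lem:events}c), $\PP(\mathcal E)\le e^{O(k)-2k\lambda}$.

On the other hand, fix a codebook in which the ambiguous fraction is at least $\xi$. Assign to each ambiguous selection $A$ a set $A'$ for which $\F(A,A')$ occurs, and assign $\emptyset$ to the other selections. Given $A_{a'}$, the size of $A_a\cap(A_{a'}\cup A'_{a'})$ is a sum of independent indicators with mean at most $2k/M$. It exceeds $k/\lambda^2$ with probability at most $2^{-k/\lambda^2}$. For this codebook, $\mathcal E$ thus has probability at least $\xi^R-R^22^{-k/\lambda^2}\ge\xi^R/2$.

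Such codebooks therefore have probability at most $2\xi^{-R}e^{O(k)-2k\lambda}$. A union bound over the at most $De^{k\lambda}$ choices of seed value and $S$ finishes the proof.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:slots}--\ref{thm:elim}]
Consider the general variant, with a codebook as in Lemmas~\ref{lem:code} and~\ref{lem:far}. Let $|S|=k$, and let $A$ be the selection made by the active nodes. Each of the following events has probability $o(\eps)$.
\begin{itemize}
\item $A$ contains a masked label. By Lemmas~\ref{lem:code}d) and~\ref{lem:own}, this has probability at most $\sum_\omega|B_\omega(S)|/(DM)\le3k\lambda^6/(DM^2)$. If $\rho=\sigma/2$, this is at most $3\eps\lambda^{-8}$ by~\eqref{eq:D}. If $\rho=\log_2k$, then $3k\lambda^6/M<1$ and there are no bad slots.
\item Some unmasked label in $A$ has fewer than $\delta d$ slots that no other label of $A$ covers. By Lemma~\ref{lem:own}, this has probability at most $k2^{-d/(1+\eta/2)}$.
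\item $A$ is ambiguous. This has probability less than $\xi$.
\end{itemize}
Suppose that none of them occurs, and that $c(A')=c(A)$ for some $A'\ne A$ with $|A'|\le k$. Then $j=|A\setminus A'|$ satisfies $1\le j\le\gamma k$. At least $\delta jd$ slots of $c(A\setminus A')$ lie outside $c(A\cap A')$, so they are covered again by $A'\setminus A$. The symmetric difference of $A$ and $A'$ has $j'\le2j$ labels, and their words cover at most $j'd-\delta jd\le(1-\delta/2)j'd$ slots. This contradicts Lemma~\ref{lem:code}b). So $A$ is the only set of at most $k$ labels with union $c(A)$, and the receiver is correct.

If $|S|<k$, extend $S$ to a set $\bar S$ of $k$ nodes and $A$ to a uniform selection $\bar A$ from $\bar S$. A competitor $A'\ne A$ with $|A'|\le|A|$ gives the competitor $A'\cup(\bar A\setminus A)\ne\bar A$ of $\bar A$. So the same error bound holds.

In the elimination variant, take a codebook as in Lemma~\ref{lem:code} and again a set $\bar S\supseteq S$ of $k$ nodes. If $\rel=\log_2k$, there are no bad slots. Otherwise, the fraction of seed values with $B_\omega(\bar S)\ne\emptyset$ is at most $3k\lambda^6/(DM)\le3\eps/\lambda$. For the other seed values no label is masked. An error requires a word of some node $i\notin S$ to lie in $Y(S)\subseteq Y(\bar S\setminus\{i\})$. By Lemma~\ref{lem:own}, this has probability at most $NM2^{-d/(1+\eta/2)}=o(\eps)$.

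Both variants use $\log_2M$ private bits and $dw$ slots. Since $\eta$ is arbitrary, the upper bounds follow.
\end{proof}

\section{Lower Bounds for Arbitrary Schemes}
\label{sec:lower}
We start with a bound that holds for every seed length. It relies on the following consequence of \cite[Theorem~1.1]{CGHL2}. Fix $\theta',x\in(0,1)$, let $n$ be large and let $K=\lceil n^{\theta'}\rceil$. Then every non-adaptive design with at most $(1-x)K\log K/(\log2)^2$ tests, with any decoder, identifies a uniformly random $K$-subset of $[n]$ with probability less than $x$.

\begin{lemma}
\label{lem:base}
Every $(\ell,s,\eps)$-scheme satisfies
\[
\ell\ge(1-o(1))\max\Big\{k\log_2\frac Nk,\ \frac{k\log(k/\eps)}{(\log2)^2}\Big\}.
\]
\end{lemma}

\begin{proof}
For each seed value the decoder has at most $2^\ell$ outputs. Averaging over the $k$-sets gives $2^\ell\ge(1-\eps_0)\binom Nk$, which is the first bound.

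Put $m=\lfloor\eps_0/\eps\rfloor$ and $K=\lfloor(1-1/\lambda)mk\rfloor$. Fix $\theta'$ with $(\theta+\beta)/(1+\beta)<\theta'<1$, and choose $n$ with $\lceil n^{\theta'}\rceil=K$. Since $m\le N^\beta$, we have $n\le mN$. Distribute $n$ nodes evenly among $m$ copies of the scheme, which use disjoint slots. A uniform $K$-subset has more than $k$ nodes in some copy with probability at most $me^{-\Omega(k/\lambda^2)}=o(1)$. So it is identified with probability at least $1-\eps_0-o(1)$. Fixing all seeds and words and applying the cited theorem gives $m\ell\ge(1-o(1))K\log K/(\log2)^2$. Finally, $\log K=\log(k/\eps)-O(1)$.
\end{proof}

The right side of~\eqref{eq:main} is $O(k\lambda)$, so we assume $\ell\le k\lambda^2$ from now on. If $s\ge1$ and $\eps<1/4$, conditioning the seed on the more likely half of its values gives an $(\ell,s-1,2\eps)$-scheme. This preserves $\sigma$, the number of private bits and the elimination property. After replacing $\eps_0$ by $\max\{\eps_0,1/2\}$, we may therefore assume that
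\begin{equation}
\label{eq:wlog}
D=1\quad\text{or}\quad\eps\ge1/4 .
\end{equation}

Let a real number $L$ and an integer $h$ satisfy
\begin{equation}
\label{eq:budget}
L\ge1,\qquad h\ge\lambda^3,\qquad DhL\le k\lambda^{-16}.
\end{equation}
The following definitions refer to a given seed value, which we suppress. For a slot $t$ and a slot set $y$, put
\[
p_{it}=\PP(t\in X_i),\quad
f_i(y)=\PP(X_i\subseteq y),\quad
g_i(y)=\PP\big(f_i(y\cup X_i)\ge1/L\big),\quad
\phi(y)=\frac1N\sum_{i=1}^Ng_i(y).
\]
The functions $f_i$, $g_i$ and $\phi$ are nondecreasing in $y$. We will show that a large $\phi$ allows nodes to be disguised, while a small $\phi$ forces the output to carry about $\log_2L$ useless bits per active node.

A slot $t$ is \emph{saturated} if $\sum_ip_{it}\ge N\lambda^2/k$. Node $i$ is \emph{heavy} on $t$ if $p_{it}\ge\tau:=1/(2L\lambda^6)$. The slot is \emph{jammable} if the sum of $p_{it}$ over its heavy nodes is at least $\lambda^2$. In that case fix a minimal set $J_t$ of heavy nodes with sum at least $\lambda^2$. Then $|J_t|\le\lambda^2/\tau+1\le3L\lambda^8$.

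Fix an integer $R>1/(1-\eps_0)$. We construct random active sets $S_0\subseteq\dots\subseteq S_R$, independently of the actual seed and the actual words. The set $S_0$ contains each node independently with probability $p=(1-1/\lambda)k/N$. Round $a\in[R]$ uses fresh randomness as follows.
\begin{enumerate}
\item Draw $h$ independent uniform \emph{targets} $I_1,\dots,I_h\in[N]$.
\item For each $j\in[h]$ and each of the $D$ seed values, draw a \emph{decoy} from the word distribution of $I_j$ for that seed value. If the decoy has at most $\lambda^6$ unsaturated slots, then $j$ \emph{recruits} the nodes in $J_t\setminus\{I_j\}$ for every unsaturated jammable slot $t$ of the decoy.
\item Let $J$ be the set of all recruited nodes. Toss a fair coin for each distinct target. Let $S_a$ be the union of $S_{a-1}$, $J$ and the targets whose coin shows heads.
\end{enumerate}
By~\eqref{eq:budget}, a round involves at most $h+3DhL\lambda^{14}\le4k/\lambda^2$ targets and recruits. Hence $|S_R|>k$ has probability $e^{-\Omega(k/\lambda^2)}=o(\eps)$.

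Draw the seed and the words of all nodes once. Put $Y_a=Y(S_a)$ and define the events
\[
C_a=\{\psi(\omega,Y_a)=S_a\},\qquad\Phi_a=\{\phi(Y_a)\ge1/\lambda\}.
\]
Then $\Phi_0\subseteq\dots\subseteq\Phi_R$, and the error guarantee of the scheme gives
\begin{equation}
\label{eq:err}
\PP(C_a^c)\le(1+o(1))\eps .
\end{equation}
In the next two proofs we condition on the seed. All estimates are uniform in its value.

\begin{lemma}
\label{lem:attack}
For $a\in[R]$,
\[
\PP(\Phi_{a-1}\setminus C_a)\ge\big(\PP(\Phi_{a-1})-o(1)\big)\big(1-e^{-h/(16\lambda L)}\big).
\]
For an elimination scheme, $\PP(\Phi_{a-1}\cap C_a)=o(1)$.
\end{lemma}

\begin{proof}
Let $T$ be the set of targets of round $a$ outside $S_{a-1}\cup J$, and let $W=Y(S_{a-1}\cup J)$. Let $\mathcal H$ be the event that $T$ contains at least $h/(4\lambda)$ nodes $i$ with $f_i(W)\ge1/(2L)$. We first show that $\PP(\Phi_{a-1}\setminus\mathcal H)=o(1)$.

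Condition on $S_{a-1}$ and $Y_{a-1}$, and suppose that $\Phi_{a-1}$ holds and $|S_{a-1}|\le k$. Let $\tilde X_j$ be the decoy of $j$ for the actual seed value. Call $j\in[h]$ \emph{useful} if
\begin{itemize}
\item[(i)] $f_{I_j}(Y_{a-1}\cup\tilde X_j)\ge1/L$,
\item[(ii)] $\tilde X_j$ has at most $\lambda^6$ unsaturated slots, and
\item[(iii)] every slot of $\tilde X_j$ on which $I_j$ is heavy is jammable.
\end{itemize}
Property (i) has probability $\phi(Y_{a-1})\ge1/\lambda$. The expected number of unsaturated slots in $\tilde X_j$ is at most $\ell\lambda^2/k\le\lambda^4$, so (ii) fails with probability at most $\lambda^{-2}$. Each slot that is not jammable violates (iii) with probability less than $\lambda^2/N$, so (iii) fails with probability at most $k\lambda^4/N$. The pairs $(I_j,\tilde X_j)$ are independent and $h/\lambda\ge\lambda^2$. So with probability $1-o(1)$ at least $h/(2\lambda)$ indices are useful.

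Say that $j$ \emph{collides} if $I_j$ lies in $S_{a-1}$, equals the target of another index, or is recruited by another index. These are at most $2k$ nodes, chosen independently of $I_j$. So $j$ collides with probability at most $2k/N$. By Markov's inequality, with probability $1-o(1)$ at most $h/(4\lambda)$ indices collide. The useful indices that do not collide then give at least $h/(4\lambda)$ distinct nodes of $T$.

Next, without this conditioning, the following two statements hold except with probability $\ell e^{-\Omega(\lambda^2)}=o(1)$. Every saturated slot lies in $Y_0$. Every jammable slot $t$ lies in the words of at least two nodes of $J_t$. Indeed, in each case the relevant count is a sum of independent indicators with mean at least $\lambda^2/2$.

When these statements hold and $j$ is useful, $\tilde X_j\setminus W$ consists of at most $\lambda^6$ slots, and $I_j$ is heavy on none of them. Hence
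\[
f_{I_j}(W)\ge f_{I_j}(W\cup\tilde X_j)-\lambda^6\tau\ge\frac1{2L}.
\]
This proves that $\PP(\Phi_{a-1}\setminus\mathcal H)=o(1)$.

Now condition only on the seed, the sets $S_{a-1}$, $J$ and $T$, and the words of $S_{a-1}\cup J$. These determine whether $\Phi_{a-1}\cap\mathcal H$ occurs. The coins and words of the nodes in $T$ remain independent, with their original distributions. For $i\in T$ let $Z_i=X_i\setminus W$ if its coin shows heads, and $Z_i=\emptyset$ otherwise. Then $Y_a=W\cup\bigcup_{i\in T}Z_i$. The best guess of the coin of $i$ from $Z_i$ is right with probability $\frac12+\frac12(1-f_i(W))$. Correct decoding determines all these coins, and the pairs consisting of a coin and its $Z_i$ are independent. So on $\mathcal H$ the conditional probability of $C_a$ is at most
\begin{equation}
\label{eq:guess}
\prod_{i\in T}\Big(1-\frac{f_i(W)}2\Big)\le e^{-h/(16\lambda L)}.
\end{equation}
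This gives the first claim. An elimination receiver outputs every node with $f_i(W)>0$. On $\mathcal H$ it is therefore correct with conditional probability at most $2^{-h/(4\lambda)}=o(1)$.
\end{proof}

\begin{lemma}
\label{lem:count}
Suppose that $\ell\log2\le k\log(NL/k)-\eta k\lambda$ for a constant $\eta\in(0,1)$. Then $\PP(C_a\setminus\Phi_a)=o(1)$ for $0\le a\le R$.
\end{lemma}

\begin{proof}
Let $V$ consist of the recruits, and of the targets whose coin shows heads, in rounds $1,\dots,a$. This set is independent of $S_0$, has at most $4Rk/\lambda^2$ elements, and satisfies $S_a=S_0\cup V$. Condition on $V$ and its words. The set $U=S_0\setminus V$ contains each node outside $V$ independently with probability $p$. With probability $1-o(1)$, it has at least $k_0=(1-2/\lambda)k$ elements.

Let $Z$ be the number of nodes $i\in U$ with $f_i(Y_a)\ge1/L$. If $C_a$ occurs and $Y_a=y$, then $U$ equals the set $U_y=\psi(\omega,y)\setminus V$. Moreover,
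\[
\PP(U=U_y,\ Y_a=y)\le\prod_{i\in U_y}p\,f_i(y).
\]
Summing over the $2^\ell$ outputs, and using $p\le k/N$ and $1\le L\le k$, we obtain
\begin{equation}
\label{eq:count}
\PP\big(C_a,\ |U|\ge k_0,\ Z<\eta k/2\big)
\le2^\ell\Big(\frac k{NL}\Big)^{k_0}L^{\eta k/2}
\le e^{2k-\eta k\lambda/2}=o(1).
\end{equation}

It remains to show that $Z$ is rarely large outside $\Phi_a$. For $i\notin V$ let $Y^i=Y(S_a\setminus\{i\})$. The variables $Y^i$, $X_i$ and $\one\{i\in U\}$ are independent, and $\phi(Y^i)\le\phi(Y_a)$. Also, $Y_a=Y^i$ on the event $i\notin U$, which has probability $1-p$. Therefore
\begin{align*}
\EE\big(Z\,\one\{\phi(Y_a)<1/\lambda\}\big)
&\le p\sum_{i\notin V}\EE\big(g_i(Y^i)\,\one\{\phi(Y^i)<1/\lambda\}\big)\\
&\le\frac p{1-p}\sum_{i=1}^N\EE\big(g_i(Y_a)\,\one\{\phi(Y_a)<1/\lambda\}\big)
\le\frac{pN}{(1-p)\lambda}\le\frac{2k}\lambda .
\end{align*}
By Markov's inequality, $\PP(Z\ge\eta k/2,\ \Phi_a^c)\le4/(\eta\lambda)$. Together with~\eqref{eq:count}, this proves the lemma.
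\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:slots} and~\ref{thm:bits}]
Let $L=2^\rho\lambda^{-20}$. If $L<1$, then $\rho=O(\log\lambda)$, so Lemma~\ref{lem:base} gives the bound on $\ell$ and the bound on $r$ is trivial. Otherwise $\sigma>0$, and thus $L\le k\lambda^{-20}$ and $D\eps L^2\le k\lambda^{-40}$. Put $h=\lceil\lambda^3\max\{1,\eps L\}\rceil$. By~\eqref{eq:wlog},
\[
DhL\le2\lambda^3\max\{DL,D\eps L^2\}\le2\lambda^3\max\{L,4D\eps L^2\}\le k\lambda^{-16}.
\]
So~\eqref{eq:budget} holds. Also $h/(16\lambda L)\ge\eps\lambda^2/16$.

We claim that there is no sequence of schemes with $N\to\infty$ along which
\begin{equation}
\label{eq:absurd}
\PP(C_a\setminus\Phi_a)=o(1)\quad\text{for }0\le a\le R .
\end{equation}
By passing to a subsequence, it suffices to consider two cases.

If $\eps\le1/\lambda$, then~\eqref{eq:err} and~\eqref{eq:absurd} give $\PP(\Phi_0)=1-o(1)$. Lemma~\ref{lem:attack} then yields
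\[
\frac{\PP(C_1^c)}\eps\ge(1-o(1))\frac{1-e^{-\eps\lambda^2/16}}\eps\to\infty,
\]
which contradicts~\eqref{eq:err}.

If $\eps>1/\lambda$, Lemma~\ref{lem:attack} gives $\PP(C_a\cap\Phi_{a-1})=o(1)$. Together with~\eqref{eq:err} and~\eqref{eq:absurd}, this implies
\[
1-\eps_0-o(1)\le\PP(C_a)\le\PP(\Phi_a\setminus\Phi_{a-1})+o(1)
\quad\text{for }a\in[R].
\]
The events $\Phi_a\setminus\Phi_{a-1}$ are disjoint and $R(1-\eps_0)>1$. This is again a contradiction, and the claim follows.

By the claim and Lemma~\ref{lem:count}, for every $\eta\in(0,1)$ and all large $N$ we have $\ell\log2>k\log(NL/k)-\eta k\lambda$. Hence $\ell\ge k\log_2(N/k)+k\rho-o(k\lambda)$. With Lemma~\ref{lem:base}, this proves Theorem~\ref{thm:slots}.

If the scheme uses $r$ private bits and $2^r\le L$, then $f_i(y\cup X_i)\ge2^{-r}\ge1/L$ almost surely. So $\phi\equiv1$ and~\eqref{eq:absurd} holds. The claim therefore gives $r>\rho-20\log_2\lambda$, which proves Theorem~\ref{thm:bits}.
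\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:elim}]
Let $L=2^{\rel}\lambda^{-20}$ and $h=\lceil\lambda^3\rceil$, and suppose that $2^r\le L$. Then $\sigma>0$, and~\eqref{eq:wlog} gives $DL\le\max\{L,4D\eps L\}\le4k\lambda^{-20}$. So~\eqref{eq:budget} holds. As before, $\phi\equiv1$. Lemma~\ref{lem:attack} now gives $\PP(C_1)=o(1)$, which contradicts~\eqref{eq:err}.
\end{proof}

\begin{remark}
\label{rem:exact}
For constant $\eps$, Theorems~\ref{thm:slots} and~\ref{thm:bits} remain true if the scheme only has to handle sets of exactly $k$ nodes. Lemma~\ref{lem:base} then follows directly from the counting bound and the cited theorem. For the rest, set $k$ nodes aside and run the construction on the other $N-k$. A receiver that is told $|S|$ can simulate $k-|S|$ of the reserved nodes, and so handles every such set $S$ with $|S|\le k$. Condition on the simulated words together with the seed, and include $|S_a|\le k$ in the event $C_a$. Knowledge of $|S_a|$ multiplies the bounds~\eqref{eq:guess} and~\eqref{eq:count} by at most $k+1$. Both remain $o(1)$, which is all that the case $\eps>1/\lambda$ uses.
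\end{remark}

\end{document}
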